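# The price of recursion in simulation-based parameter estimation for mixing state–space Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many state transitions must be simulated to approximate the posterior distribution of a $d$-dimensional static parameter from $T$ observations. We take the worst case over time-inhomogeneous models with a compact parameter set, likelihoods bounded above and below, uniformly mixing kernels that can only be sampled, and Lipschitz dependence on the parameter. The accuracy $\varepsilon$ is the root mean square error for a bounded test function, averaged over data generated by the model. For large $T$ and small $\varepsilon$, recursive algorithms need order $T^{2+d/2}\varepsilon^{-2}$ simulations, even with unlimited memory. The nested particle filter of Crisan and Míguez attains this order when each of its $N$ parameter particles carries one state particle and is jittered with probability at most $1/N$. For algorithms that may revisit the past, the exact order is
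$$T^2\varepsilon^{-2}+(T/v)^{2+d/2}\min\{v,\log(1/\varepsilon)\},\qquad v=\log(e+\varepsilon^2T^{d/2}).$$
Over this class, recursion therefore costs a factor $(\log T)^{2+d/2}$ at fixed accuracy, and a factor $T^{d/2}$ when $\varepsilon\le T^{-d/4}$.

## 1. Introduction

### 1.1. Problem statement

Consider a hidden Markov chain $\{X_t\}$ with observations $\{Y_t\}$, whose law depends on a static random parameter $\Theta\in\mathbb R^d$. We wish to integrate a bounded function against the posterior law $\mu_T$ of $\Theta$ given $Y_{1:T}$. The transitions of the chain can be simulated, but their densities are not available.

Crisan and Míguez (2018) introduced a recursive method for this task, the nested particle filter. With $N$ parameter particles, each carrying $M$ state particles, they bound its error by
$$\frac{c_T}{\sqrt N}+\frac{\bar c_T}{\sqrt M}.\tag{1.1}$$
Their comparison with the non-recursive SMC$^2$ method suggests a trade-off. Recursion lowers the cost from quadratic to linear in $T$, but slows convergence in $K=NM$ from $K^{-1/2}$ to $K^{-1/4}$.

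That comparison holds the number of particles fixed and leaves the growth of the constants in (1.1) unspecified. We hold the accuracy fixed instead, and ask what the best recursive and non-recursive algorithms cost.

### 1.2. Recursive methods

For $M=1$, the nested filter is a bootstrap filter with artificial parameter dynamics, as in Kitagawa (1998). The degeneracy of such filters is surveyed by Kantas et al. (2015). For general $M$ it is a form of island particle filter. Vergé et al. (2015) analyse these as particle filters on an enlarged space, which explains why consistency at a fixed horizon does not require $M\to\infty$.

The closest result on the horizon is Theorem 4 of Chopin (2004). For regular models with tractable likelihoods and no jittering, it gives an asymptotic variance, as $N\to\infty$, of order $T^{d/2}$. This is $T^{1+d/2}$ times the posterior variance of a smooth function. It concerns one algorithm and does not say how large $N$ must be.

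Crisan and Míguez (2017) obtain time-uniform bounds by assuming that the parameter posterior forgets its initial law, uniformly over initial laws. That assumption does not hold here, because Bayes' rule leaves point masses unchanged. Golowich et al. (2026) bound the bias of sequential Monte Carlo by $\chi^2$ divergences. They also prove a nearly logarithmic lower bound on the number of particles used by methods without look-ahead, in a different sampling problem.

### 1.3. Non-recursive methods

Particle MCMC (Andrieu, Doucet and Holenstein, 2010) and SMC$^2$ (Chopin, Jacob and Papaspiliopoulos, 2013) rerun a filter for each new parameter value. A likelihood estimate with bounded relative variance takes $O(T^2)$ simulations under mixing (Cérou, Del Moral and Guyader, 2011). This leads to the usual quadratic cost for well-behaved posteriors; see Jacob (2015). González, Elvira and Míguez (2025) bound observation-averaged errors for nested importance sampling.

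Cheaper schemes exist when one can evaluate transition densities (Yıldırım, Andrieu and Doucet, 2018) or correlate simulations across parameter values (Deligiannidis, Doucet and Pitt, 2018). They need more access to the model than the nested filter does, and our lower bounds do not cover them.

### 1.4. Contributions

We work with the mixing, Lipschitz, time-inhomogeneous models of Section 2.2, and with $L_2$ errors averaged over the observations. We prove the following.

1. If the jittering probability is at most $1/N$, then (1.1) holds with $\bar c_T=0$ and $c_T=O(T^{(d+2)/4})$, for all $N$ and $M$.
2. In the worst case, no recursive algorithm improves on the nested filter with $M=1$ by more than a constant factor.
3. The optimal non-recursive cost has the order given in the abstract, including the logarithmic factors.

We are not aware of earlier matching bounds for either cost.

The proofs use several known ideas. Likelihood envelopes and their control by chaining come from universal coding (Shtarkov, 1987; Cesa-Bianchi and Lugosi, 2001). The non-recursive algorithm uses importance sampling with estimated likelihoods (Tran et al., 2013) and median elimination (Even-Dar, Mannor and Mansour, 2006). The lower bounds use the van Trees argument (Gill and Levit, 1995) and a change of measure familiar from bandit problems (Mannor and Tsitsiklis, 2004).

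### 1.5. Organisation of the paper

Sections 2 and 3 describe the models and the algorithms, and Section 4 summarises the results. We analyse the nested filter in Section 5 and construct the non-recursive algorithm in Section 6. Section 7 contains the lower bounds and Section 8 the conclusions. Two auxiliary lemmas are proved in the appendices.

## 2. Background

### 2.1. Notation and preliminaries

- We write $(f,\mu)=\int f\,d\mu$, and $I_A$ for the indicator of $A$.
- The symbol $\|\cdot\|$ denotes the maximum norm for vectors and the total variation norm for measures. For a random variable $Z$, $\|Z\|_2=(EZ^2)^{1/2}$.
- Positive constants $c,C$ depend only on the numbers $d,a,L$ below, and may change between occurrences. The same applies to constants implicit in $\asymp$ and $O(\cdot)$, and to the thresholds $T_0$ and $\varepsilon_0$.

Let $\Gamma$ be a finite non-zero measure, $\mu$ a probability measure, and $|f|\le1$. Adding and subtracting $(f,\Gamma)$ gives
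$$\left|\frac{(f,\Gamma)}{(1,\Gamma)}-(f,\mu)\right|\le|(1,\Gamma)-1|+|(f,\Gamma)-(f,\mu)|.\tag{2.1}$$

### 2.2. State–space Markov models

The parameter has an arbitrary prior $\mu_0$ on $D=[-1,1]^d$. States and observations take values in Borel subsets of Euclidean spaces. Given $\Theta=\theta$, the chain has initial law $\tau_0$ and kernels $\tau_{t,\theta}(dx'|x)$.

The observations are conditionally independent given the states and the parameter. They have densities $g_{t,\theta}(y|x)$ with respect to a *probability* measure $\lambda$. All integrals over observations are taken against products of $\lambda$.

Fix $a\ge2$ and $L\ge1$. Let $\mathcal M$ be the class of models that satisfy the following for all values of the arguments.

**A.1.** $a^{-1}\le g_{t,\theta}(y|x)\le a$.

**A.2.** $\tau_{t,\theta}(\cdot|x)\le a\,\tau_{t,\theta}(\cdot|x')$.

**A.3.** Both $|g_{t,\theta}(y|x)-g_{t,\theta'}(y|x)|$ and $\|\tau_{t,\theta}(\cdot|x)-\tau_{t,\theta'}(\cdot|x)\|$ are at most $L\|\theta-\theta'\|$.

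These conditions make the optimal filter Lipschitz in $\theta$ (see Appendix A), which is the main hypothesis behind (1.1).

Suppose that $\Theta=\theta$ and $X_s\sim\alpha$. We write $p^{s,t}_\theta(\alpha)$ for the density of $Y_{s+1:t}$, and $\Phi^{s,t}_\theta\alpha$ for the law of $X_t$ given these observations. The observations are omitted from the notation. Set $p_\theta=p_\theta^{0,T}(\tau_0)$ and $p=\int p_\theta\,\mu_0(d\theta)$, so that $\mu_T(d\theta)=p_\theta\mu_0(d\theta)/p$. The joint posterior of $(\Theta,X_T)$ is $\pi_T$.

**Lemma 1.** *Assume A.1–A.3, and let $0\le s\le t\le T$ and $\rho=1-a^{-2}$. The following hold for all initial laws $\alpha,\alpha'$.*

*(a) $p_\theta^{s,t}(\alpha)\le a\,p_\theta^{s,t}(\alpha')$.*

*(b) $\|\Phi_\theta^{s,t}\alpha-\Phi_\theta^{s,t}\alpha'\|\le C\rho^{t-s}\|\alpha-\alpha'\|$.*

*(c) If $r\ge1$ and $Y_{s+1:t}$ has density $p_\theta^{s,t}(\alpha)$, then*
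$$E\exp\Big\{\sup_{\|\theta'-\theta\|\le\sqrt{r/T}}\big|\log p_{\theta'}^{s,t}(\alpha)-\log p_\theta^{s,t}(\alpha)\big|\Big\}\le e^{Cr}.$$

**Proof:** See Appendix A. □

### 2.3. Standard particle filter

For fixed $\theta$, the bootstrap filter starts from $m$ independent draws from $\alpha$. At each time $s+1,\dots,t$ it propagates the particles, weights them by the likelihood and resamples them multinomially. The product $W$ of the average weights estimates $p^{s,t}_\theta(\alpha)$, using $m(t-s)$ simulations.

**Lemma 2.** *Assume A.1–A.2. For any fixed observations, $EW=p^{s,t}_\theta(\alpha)$ and, for every real $\beta$,*
$$E\big[(W/p^{s,t}_\theta(\alpha))^\beta\big]\le\exp\{C(\beta^2+|\beta|)(t-s)/m\}.$$

**Proof:** See Appendix B. □

## 3. Simulation-based algorithms

### 3.1. Cost and accuracy

An algorithm is given $T$, $\mu_0$, $\tau_0$, the likelihood functions and a test function $h$ on $D$. It accesses the kernels only through *calls*: the call $(t,\theta,x)$ returns a fresh draw from $\tau_{t,\theta}(\cdot|x)$. Calls may be chosen adaptively and at random. The *cost* is a deterministic upper bound on their number. Memory and all other computation are free.

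An algorithm is *recursive* if it receives the observations in order and makes its calls with index $t$ between the arrivals of $y_t$ and $y_{t+1}$.

An algorithm with output $\hat\psi$ has *accuracy* $\varepsilon$ if
$$\|\hat\psi-(h,\mu_T)\|_2\le\varepsilon$$
for every model in $\mathcal M$ and every measurable $h$ with $|h|\le1$. The expectation covers both the algorithm and $Y_{1:T}\sim p$.

Let $\mathsf C(T,\varepsilon)$ be the least cost of accuracy $\varepsilon$, and let $\mathsf C_{\rm rec}(T,\varepsilon)$ be the least such cost among recursive algorithms.

### 3.2. Nested particle filter

We use the jittering kernels
$$\kappa^\theta=(1-\eta)\delta_\theta+\eta\,\bar\kappa^\theta,\qquad0\le\eta\le1/N,\tag{3.1}$$
where $\bar\kappa$ is any Markov kernel on $D$. These are the mixture kernels that Crisan and Míguez (2018) prescribe for $L_2$ bounds.

**Algorithm 1** (Crisan and Míguez, 2018).

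1. *Initialisation.* Draw $\theta_0^{(i)}\sim\mu_0$ and $x_0^{(i,j)}\sim\tau_0$ independently, for $i\le N$ and $j\le M$.
2. *Recursive step.* At time $t$, carry out (a)–(c) independently for each $i$, and then (d).
   - (a) Draw $\bar\theta^{(i)}\sim\kappa^{\theta_{t-1}^{(i)}}$, then $\bar x^{(i,j)}\sim\tau_{t,\bar\theta^{(i)}}(\cdot|x_{t-1}^{(i,j)})$ for $j\le M$.
   - (b) Set $u_t^{(i)}=M^{-1}\sum_jg_{t,\bar\theta^{(i)}}(y_t|\bar x^{(i,j)})$.
   - (c) Resample the $M$ states in proportion to their likelihoods, obtaining $\tilde x^{(i,1:M)}$.
   - (d) Draw $N$ blocks $(\theta_t^{(i)},x_t^{(i,1:M)})$ independently from the blocks $(\bar\theta^{(l)},\tilde x^{(l,1:M)})$, with probabilities proportional to $u_t^{(l)}$.

The empirical measure of the $NM$ pairs $(\theta_t^{(i)},x_t^{(i,j)})$ is $\pi_t^{N,M}$, and its parameter marginal is $\mu_t^{N,M}$. The algorithm is recursive and costs $NMT$.

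## 4. Summary of results

### 4.1. Errors and optimal costs

All three results concern the class $\mathcal M$ and the observation-averaged error of Section 3.1.

**Result 1** (Theorem 1, Section 5). *With a kernel of the form (3.1), for all $N,M,T\ge1$ and $|f|\le1$,*
$$\|(f,\pi_T^{N,M})-(f,\pi_T)\|_2\le C\sqrt{T^{1+d/2}/N}.$$

**Result 2** (Theorem 3, Section 7). *For $T\ge T_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$\mathsf C_{\rm rec}(T,\varepsilon)\asymp T^{2+d/2}\varepsilon^{-2}.$$

**Result 3** (Theorems 2 and 4, Sections 6 and 7). *For $T\ge T_0$ and $0<\varepsilon\le\varepsilon_0$, we have $\mathsf C(T,\varepsilon)\asymp\mathsf F(T,\varepsilon)$, where*
$$\mathsf F(T,\varepsilon)=\frac{T^2}{\varepsilon^2}+\Big(\frac Tv\Big)^{2+d/2}\min\Big\{v,\log\frac1\varepsilon\Big\},\qquad v=\log(e+\varepsilon^2T^{d/2}).\tag{4.1}$$

### 4.2. Comparison of recursive and non-recursive methods

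The table gives the orders of the two costs in three regimes. Constants may depend on $\varepsilon$ in the first row and on $\gamma$ in the second.

| Accuracy | Recursive | Unrestricted |
|---|---|---|
| fixed $\varepsilon\le\varepsilon_0$ | $T^{2+d/2}$ | $(T/\log T)^{2+d/2}$ |
| $\varepsilon=T^{-\gamma}$, $0<\gamma<d/4$ | $T^{2+d/2}\varepsilon^{-2}$ | $T^{2+d/2}/(\log T)^{1+d/2}$ |
| $\varepsilon\le T^{-d/4}$ | $T^{2+d/2}\varepsilon^{-2}$ | $T^2\varepsilon^{-2}$ |

Informally, the data can distinguish about $T^{d/2}$ parameter values, and one likelihood estimate costs $T^2$. A non-recursive method can inspect every value once and then spend $\varepsilon^{-2}$ estimates on those that matter. A recursive method must process the early data before it knows which values will matter. Up to logarithms, the first pays the sum of $T^{d/2}$ and $\varepsilon^{-2}$, and the second pays their product.

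Thus the rate $K^{-1/4}$ is not a consequence of recursion, since $M=1$ gives $K^{-1/2}$. On the other hand, no algorithm has linear or even quadratic cost on $\mathcal M$ at a fixed small accuracy.

**Remark 1.** These are worst-case statements. The hard models depend on $T$, and $\mathcal M$ imposes neither identifiability nor smoothness beyond A.3. There is no conflict with the quadratic cost of SMC$^2$ on more regular problems.

## 5. Convergence analysis

The analysis of Algorithm 1 uses mixing and continuity only through the following condition.

**A.4.** There are $S\ge1$ and measurable functions $G_{s,t}(y_{s+1:t})$, $0\le s\le t\le T$, such that $\int G_{s,t}\le S$ and $p_\theta^{s,t}(\delta_x)\le G_{s,t}$ for all $\theta$ and $x$.

In Sections 5.1 and 5.2 we assume A.4, (3.1), $0<g_{t,\theta}\le a$, $N\ge2TS$ and $|f|\le1$.

### 5.1. Jittering step

Consider the *jittered model*, in which the parameter really moves by $\kappa$ before each transition. Its state is $z=(\theta,x)$. Let $\tilde p_t$ be its density for $Y_{1:t}$, with $\tilde p_0=1$, and let $\tilde\pi_T$ be its filter. We write $\tilde P$ and $\tilde E$ when the data are drawn from this model. Define
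$$Q_t(z,dz')=\kappa^\theta(d\theta')\,\tau_{t,\theta'}(dx'|x)\,g_{t,\theta'}(y_t|x'),$$
$$f_t=Q_{t+1}\cdots Q_Tf,\qquad H_t=Q_{t+1}\cdots Q_T1.$$
Then $|f_t|\le H_t$, and $H_t(z)$ is a probability density in $y_{t+1:T}$.

**Lemma 3.** *There are measurable functions $H_t^*(y_{t+1:T})\ge\sup_zH_t(z)$ with $\int H_t^*\le eS$. Moreover,*
$$p\le2\tilde p_T\qquad\text{and}\qquad\tilde E|(f,\tilde\pi_T)-(f,\pi_T)|^2\le4T/N.$$

**Proof:** Condition on the times after $t$ at which the component $\bar\kappa$ is used. If there are $k$ of them, they split $\{t+1,\dots,T\}$ into at most $k+1$ intervals with constant parameter. Integrating backwards in time bounds the conditional density by the product of the corresponding envelopes in A.4. This product has integral at most $S^{k+1}$. Let $H_t^*$ be its average over the jump times. Then
$$\int H_t^*\le S(1+\eta(S-1))^T\le eS.$$

Next, let $w=(1-\eta)^Tp/\tilde p_T$ be the posterior probability of no jump. Since $w\le1$ and $\eta T\le1/2$, we have $p\le2\tilde p_T$. Also $\tilde\pi_T=w\pi_T+(1-w)\pi'$ for some probability measure $\pi'$. The squared difference in the statement is therefore at most $4(1-w)$, and $\tilde E[1-w]\le\eta T$. □

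### 5.2. Weighting and resampling

**Lemma 4.** *Let $V=5eaTS/N$. For every $M\ge1$,*
$$\tilde E|(f,\pi_T^{N,M})-(f,\tilde\pi_T)|^2\le8V.$$

**Proof:** Put $\bar u_t=N^{-1}\sum_iu_t^{(i)}$, $Z_t=\prod_{s=1}^t\bar u_s$ and
$$\Gamma_t(f)=Z_t\,(f_t,\pi_t^{N,M})/\tilde p_T.$$
Let $\mathcal G_t$ be generated by the draws of the algorithm up to time $t$. We first fix $y=y_{1:T}$ and show that $\Gamma_t(f)$ is a martingale with controlled increments.

Define
$$A_i=\frac{u_t^{(i)}}M\sum_jf_t(\bar\theta^{(i)},\tilde x^{(i,j)}),$$
and define $A_i'$ in the same way with $H_t$ in place of $f_t$. Then $|A_i|\le A_i'\le u_t^{(i)}H_t^*\le aH_t^*$. Given $\mathcal G_{t-1}$, the $A_i$ are independent. The averages $\bar A$ and $\bar A'$ have conditional means $(f_{t-1},\pi^{N,M}_{t-1})$ and $(H_{t-1},\pi_{t-1}^{N,M})$. Hence
$$\operatorname{Var}(\bar A\,|\,\mathcal G_{t-1})\le\frac{aH_t^*}N(H_{t-1},\pi_{t-1}^{N,M}).$$

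Given all draws before step (d), the variable $\bar u_t(f_t,\pi_t^{N,M})$ has mean $\bar A$. Its variance is at most
$$\frac{\bar u_t^2}N\sum_i\frac{u_t^{(i)}}{N\bar u_t}\Big(\frac{A_i}{u_t^{(i)}}\Big)^2\le\frac{aH_t^*}N\bar A'.$$
Thus $\Gamma_t(f)$ is a martingale with mean $(f,\tilde\pi_T)$, and
$$\operatorname{Var}(\Gamma_t(f)\,|\,\mathcal G_{t-1})\le\frac{2aH_t^*Z_{t-1}}{N\tilde p_T}\,\Gamma_{t-1}(1).\tag{5.1}$$
The initial blocks are independent, so likewise $\operatorname{Var}\Gamma_0(f)\le H_0^*/(N\tilde p_T)$.

To control $Z_{t-1}$, let $\sigma$ be the first $t\le T$ with $Z_t>2\tilde p_t$, and let $\sigma=\infty$ if there is none. On $\{\sigma\ge t\}$ we have $Z_{t-1}\le2\tilde p_{t-1}$. Since $\Gamma_{t-1}(1)$ is non-negative with mean one, (5.1) gives
$$E\big[|\Gamma_{\sigma\wedge T}(f)-(f,\tilde\pi_T)|^2\,\big|\,y\big]\le\frac1{N\tilde p_T}\Big(H_0^*+4a\sum_{t=1}^T\tilde p_{t-1}H_t^*\Big).$$
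Now integrate against $\tilde p_T$. The denominator cancels, and $\tilde p_{t-1}$ and $H_t^*$ involve disjoint sets of observations. By Lemma 3,
$$\tilde E|\Gamma_{\sigma\wedge T}(f)-(f,\tilde\pi_T)|^2\le V.\tag{5.2}$$

The same inequality shows that stopping is rare. Given $Y_{1:t}$ and $\mathcal G_t$, the remaining observations have density $\tilde p_T/\tilde p_t$ under $\tilde P$. As $H_t(z)$ integrates to one,
$$\tilde E[\Gamma_t(1)\,|\,Y_{1:t},\mathcal G_t]=Z_t/\tilde p_t.$$
This exceeds $2$ on $\{\sigma=t\}$. Conditional Jensen's inequality, and (5.2) with $f=1$, yield
$$\tilde P(\sigma\le T)\le\sum_{t=1}^T\tilde E\big[(\Gamma_t(1)-1)^2I_{\{\sigma=t\}}\big]\le V.$$

The event $\{\sigma\le T\}$ therefore contributes at most $4V$ to the mean square error. Since $(f,\pi_T^{N,M})=\Gamma_T(f)/\Gamma_T(1)$, its complement contributes at most $4V$ by (2.1) and (5.2). □

### 5.3. Error of the nested particle filter

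**Theorem 1.** *Assume A.4, (3.1) and $0<g_{t,\theta}\le a$. For all $N,M,T\ge1$ and $|f|\le1$,*
$$\|(f,\pi_T^{N,M})-(f,\pi_T)\|_2\le22\sqrt{aTS/N}.$$
*Under A.1–A.3, assumption A.4 holds with $S=CT^{d/2}$.*

**Proof:** The bound is trivial if $N<2TS$. Otherwise, Lemmas 3 and 4 bound the mean square error by $4(8V+4T/N)\le484\,aTS/N$.

For the last claim, Lemma 1(a) lets us take $G_{s,t}=a\sup_\theta p_\theta^{s,t}(\tau_0)$, which is measurable by continuity in $\theta$. Cover $D$ by $\lceil2\sqrt T\rceil^d$ cubes of side at most $T^{-1/2}$. By Lemma 1(c) with $r=1$, the supremum over each cube has integral at most $C$. □

## 6. A non-recursive algorithm

Throughout this section we assume A.1–A.3.

### 6.1. Importance sampling in the parameter space

Fix $1\le r\le T$ and partition $D$ into at most $C(T/r)^{d/2}$ cubes of side at most $\sqrt{r/T}$. Let $D_1,\dots,D_J$ be those with positive prior mass. A pilot computation, specified below, produces positive probabilities $q_1,\dots,q_J$.

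**Algorithm 2.** Repeat the following $N$ times independently, and return the self-normalised weighted average of the values $h(\theta)$.

1. Draw $j$ with probability $q_j$, and then $\theta\sim\mu_0(\cdot|D_j)$.
2. Estimate $p_\theta$ by a bootstrap filter with $\lceil T/r\rceil$ particles, obtaining $W$.
3. Assign the weight $\mu_0(D_j)W/q_j$.

The density of $\mu_T$ with respect to the proposal is
$$\varrho(\theta)=\frac{\mu_0(D_j)\,p_\theta}{q_j\,p},\qquad\theta\in D_j.$$
Below, $\Theta$ is the parameter that generated the data. The truncation in the next lemma is of the kind used by Chatterjee and Diaconis (2018).

**Lemma 5.** *For every $A\in(0,\infty]$, the mean square error of Algorithm 2 is at most*
$$\frac{e^{Cr}}N\,E[\varrho(\Theta)\wedge A]+16\,P(\varrho(\Theta)>A).$$

**Proof:** Condition on the data and the pilot. Let $\Gamma$ be the weighted sum of point masses divided by $Np$, and let $U=\{\varrho\le A\}$. By Lemma 2, $\Gamma$ is unbiased for $\mu_T$. For $|f|\le1$,
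$$\operatorname{Var}(fI_U,\Gamma)\le\frac{e^{Cr}}N(\varrho I_U,\mu_T),\qquad E|(fI_{U^c},\Gamma-\mu_T)|\le2\mu_T(U^c).$$
The error is at most $2$. Apply (2.1), split each of its two terms over $U$ and $U^c$, and use $\min\{2,x+y\}^2\le2x^2+4y$ for $x,y\ge0$. Finally, take expectations, noting that $\Theta$ has law $\mu_T$ given the data and the pilot. □

### 6.2. A pilot based on likelihood estimates

**Lemma 6.** *For $0<\varepsilon\le1$, with $v$ as in (4.1),*
$$\mathsf C(T,\varepsilon)\le C\big(T^2\varepsilon^{-2}+T^{2+d/2}v^{-1-d/2}\big).$$

**Proof:** Independently for each $j$, draw a point from $\mu_0(\cdot|D_j)$ and estimate its likelihood with $\lceil T/r\rceil$ particles, obtaining $W_j$. Set $\Sigma=\sum_j\mu_0(D_j)W_j$ and $q_j=\mu_0(D_j)W_j/\Sigma$. Then $\varrho(\theta)=p_\theta\Sigma/(pW_j)$ on $D_j$.

Write $\underline p_j=\inf_{\theta\in D_j}p_\theta$, and note that $\mu_0(D_j)\underline p_j\le p$. Independence and Lemma 2 with $\beta=-1$ give
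$$E[\Sigma/W_j\,|\,y]\le\mu_0(D_j)+p\,E[1/W_j\,|\,y]\le e^{Cr}p/\underline p_j.$$
Lemma 1(c) now yields $E\varrho(\Theta)\le e^{Cr}$. By Lemma 5 with $A=\infty$, accuracy $\varepsilon$ is achieved with $N=\lceil e^{C_1r}\varepsilon^{-2}\rceil$, for a constant $C_1\ge d$. The total cost is at most
$$C\,\frac{T^2}r\Big((T/r)^{d/2}+e^{C_1r}\varepsilon^{-2}\Big).$$

Take $r=\max\{1,v/(2C_1)\}\asymp v$. If $\varepsilon^2T^{d/2}\le1$, the cost is $O(T^2\varepsilon^{-2})$. Otherwise,
$$e^{C_1r}\varepsilon^{-2}\le CT^{d/2}e^{-v/2}\le C(T/v)^{d/2},$$
and the claim follows. □

### 6.3. A pilot based on log-likelihood estimates

At fixed accuracy, Lemma 6 exceeds (4.1) by a factor $\log T$. To remove it we use only $T/r^2$ particles per filter. The logarithm of the likelihood estimate then has fluctuations $O(r)$, but its bias can be of order $r^2$. We correct the bias by half an estimated variance, as suggested by the lognormal limit of Bérard, Del Moral and Doucet (2014).

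**Lemma 7.** *Let $T\ge T_0$ and $1\le r\le\log T$. For any $\theta$ and any fixed observations, $CT^2/r^2$ calls suffice to compute $\hat\ell$ with $E(\hat\ell-\log p_\theta)^2\le Cr^2$.*

**Proof:** Let $w=\lceil\sqrt T\rceil$ and $t_i=\min\{iw,T\}$. We have
$$\log p_\theta=\log p_\theta^{0,t_1}(\tau_0)+\sum_{i\ge1:\,t_i<T}\log p_\theta^{t_i,t_{i+1}}(\Phi_\theta^{0,t_i}\tau_0).$$
Replace $\Phi_\theta^{0,t_i}\tau_0$ by $\Phi_\theta^{t_{i-1},t_i}\tau_0$. By Lemma 1(a,b), this changes the $i$th term by $O(\rho^w)$. It turns the term into
$$\log p_\theta^{t_{i-1},t_{i+1}}(\tau_0)-\log p_\theta^{t_{i-1},t_i}(\tau_0).$$
Up to $O(1)$, therefore, $\log p_\theta$ is a signed sum of $O(\sqrt T)$ terms $\log z$, where each $z$ is a likelihood over at most $2w$ steps.

For each term run two independent filters with $m=\lceil T/r^2\rceil$ particles, obtaining $W$ and $W'$. Estimate $\log z$ by
$$\log W+\tfrac14(\log W-\log W')^2.\tag{6.1}$$
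The total cost is $O(Tm)$.

Put $U=\log(W/z)$ and $\zeta=w/m$, which is at most $1$ for $T\ge T_0$. Lemma 2 gives $E\exp(2|U|/\sqrt\zeta)\le C$. In particular,
$$EU^2\le C\zeta,\qquad EU^4\le C\zeta^2,\qquad E|U|^3e^{|U|}\le C\zeta^{3/2}.$$
Expanding $Ee^U=1$ gives $EU+\frac12EU^2=O(\zeta^{3/2})$, and hence also $EU=O(\zeta)$. So (6.1) has bias $EU+\frac12\operatorname{Var}U=O(\zeta^{3/2})$ and variance $O(\zeta)$.

Use independent runs for different terms. The sum has variance $O(\sqrt T\zeta)=O(r^2)$ and bias $O(1+r^3T^{-1/4})=O(1)$. □

**Lemma 8.** *If $T\ge T_0$ and $T^{-d/48}\le\varepsilon\le1/2$, then*
$$\mathsf C(T,\varepsilon)\le C(T/\log T)^{2+d/2}\log(1/\varepsilon).$$

**Proof:** Let $1\le r\le\log T$. Choose $\theta_j\in D_j$, and put $s_j=\log(\mu_0(D_j)p_{\theta_j})$ and $\Sigma=\sum_je^{s_j}$. By Lemma 7 and Chebyshev's inequality, we can estimate $s_j$ within $C_2r$ with probability at least $3/4$.

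The pilot proceeds in rounds, for as long as the number $J_k$ of surviving cubes exceeds $\sqrt J$. In round $k\ge1$, estimate each surviving $s_j$ by the median of $O(k+\log(1/\varepsilon))$ fresh estimates. By Hoeffding's inequality, we can arrange that this median errs by more than $C_2r$ with probability at most $\varepsilon^22^{-k}$. Keep the $\lceil J_k/2\rceil$ cubes with the largest medians. Since $J_{k+1}\le2J_k/3$, the pilot costs at most
$$CJ\,T^2r^{-2}\log(1/\varepsilon).\tag{6.2}$$
If $\mathcal S$ is the final set of survivors, set $q_j=1/(2J)+I_{\mathcal S}(j)/(2|\mathcal S|)$.

Call $j$ *prominent* if fewer than $\sqrt J/4$ indices $l$ satisfy $s_l\ge s_j-2C_2r$. A prominent cube is eliminated in round $k$ only if its own median errs, or if at least $J_k/4$ others do. By Markov's inequality this has probability at most $5\varepsilon^22^{-k}$. So, with probability at least $1-5\varepsilon^2$, it survives and has $q_j\ge1/(2\sqrt J)$.

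If $j$ is not prominent, then $e^{s_j}/\Sigma\le4e^{2C_2r}/\sqrt J$. In both cases, for each $j$ and each data record,
$$\frac{e^{s_j}}{\Sigma q_j}\le8e^{2C_2r}\sqrt J\quad\text{with probability at least }1-5\varepsilon^2.$$

For the index $j$ with $\Theta\in D_j$, write
$$\varrho(\Theta)=\frac{e^{s_j}}{\Sigma q_j}\cdot\frac{p_\Theta}{p_{\theta_j}}\cdot\frac\Sigma p.$$
The second factor has mean at most $e^{Cr}$ by Lemma 1(c), and the third has mean one. Two applications of Markov's inequality give $P(\varrho(\Theta)>A)\le7\varepsilon^2$ for $A=e^{Cr}\sqrt J\varepsilon^{-4}$. By Lemma 5, the choice $N=\lceil e^{C_3r}\sqrt J\varepsilon^{-6}\rceil$ gives mean square error at most $113\varepsilon^2$. Running the construction with $\varepsilon/11$ gives accuracy $\varepsilon$.

We may assume $C_3\ge d$. Take $r=d\log T/(16C_3)$. Then $N\le CT^{d/16+d/4+d/8}$, so Algorithm 2 costs $O(T^{2+7d/16})$ after the pilot. Together with (6.2), this proves the claim. □

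### 6.4. Overall cost

**Theorem 2.** *For $T\ge T_0$ and $0<\varepsilon\le1/2$, we have $\mathsf C(T,\varepsilon)\le C\,\mathsf F(T,\varepsilon)$.*

**Proof:** If $\varepsilon\ge T^{-d/48}$, then $v\asymp\log T$ and the minimum in (4.1) is of order $\log(1/\varepsilon)$. Lemma 8 applies. Otherwise $\log(1/\varepsilon)\ge cv$, the minimum is of order $v$, and Lemma 6 applies. □

## 7. Lower bounds

### 7.1. A family of binary models

Let $\mu_0$ be uniform, let $D_+=\{\theta\in D:\theta_1>0\}$ and take $h=I_{D_+}$. The target is $\psi=\mu_T(D_+)$, and we may assume $\hat\psi\in[0,1]$.

For an integer $k\ge1$, partition $D_+$ into $J=2^{d-1}k^d$ cubes $D_j$ of side $\Delta=1/k$. Define
$$\varphi(\theta)=\min\{\Delta/4,\operatorname{dist}(\theta,\partial D_j)\}\quad\text{for }\theta\in D_j,$$
and $\varphi=0$ outside $D_+$. The *core* $D_j^\circ=\{\theta\in D_j:\varphi(\theta)=\Delta/4\}$ occupies a fraction $2^{-d}$ of $D_j$.

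States and observations take the values $\pm1$, and $\tau_0$ and $\lambda$ are uniform. Fix $n\le T$ and an array $\omega=(\omega_{t,j})\in[-1,1]^{n\times J}$. For $t\le n$ set
$$\tau_{t,\theta}(x'|x)=\tfrac12\big(1+x'\omega_{t,j}\varphi(\theta)\big),\qquad g_{t,\theta}(y|x)=1+xy/2,\tag{7.1}$$
where $\theta\in D_j$. Outside $D_+$ the kernel is uniform. Since $\varphi$ vanishes on the boundaries of the cubes, the mean of the new state is 1-Lipschitz in $\theta$. Thus A.1–A.3 hold.

The likelihood of $y_{1:n}$ equals $1$ outside $D_+$, and on $D_j$ it equals
$$\mathcal L(\theta)=\prod_{t\le n}\big(1+y_t\omega_{t,j}\varphi(\theta)/2\big).$$

We shall draw $\omega$ at random. The worst-case mean square error is at least its average over $\omega$. Let $P_0$ be the joint law of $\omega$, the data and the run of the algorithm, conditional on $\Theta\notin D_+$. Under $P_0$ the data are independent of $\omega$. Since $\mu_0(D_+)=1/2$, accuracy $\varepsilon$ implies
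$$E_0(\hat\psi-\psi)^2\le2\varepsilon^2.\tag{7.2}$$

**Remark 2.** If Lebesgue densities are wanted, multiply every binary state and observation by an independent uniform variable on $(0,1)$. This changes neither the posterior nor the information in a call.

### 7.2. Information that arrives late

In the first construction, only the last third of the data reveals which cubes matter.

**Lemma 9.** *Let $T\ge T_0$. An algorithm with cost $B$ and accuracy $\varepsilon$ satisfies*
$$\varepsilon^2\ge\frac c{1+B/T^2}.\tag{7.3}$$
*Suppose also that it completes its calls with index $t\le T/3$ before seeing any $y_s$ with $s>2T/3$. Then*
$$\varepsilon^2\ge\frac c{1+B/T^{2+d/2}}.\tag{7.4}$$

**Proof:** Take $n=\lfloor T/3\rfloor$ and let $F(\theta)=(|\theta_1|,\theta_2,\dots,\theta_d)$. For $t>n$ the states are uniform. For $n<t\le T-n$, set $g_{t,\theta}=1$. For $t>T-n$, set $g_{t,\theta}(y|x)=1+yF_i(\theta)/2$, where $i$ cycles through $1,\dots,d$. These models belong to $\mathcal M$.

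Let $\nu$ be the conditional law of $F(\Theta)$ given the last $n$ observations under $P_0$. It does not depend on $\omega$, and under $P_0$ it is independent of $Y_{1:T-n}$. By reflection symmetry and Bayes' rule,
$$\psi=\frac\Lambda{1+\Lambda},\qquad\Lambda=(\mathcal L,\nu).$$

*Concentration of $\nu$.* Estimate $F_i(\Theta)$ by twice the average of the corresponding observations. The resulting vector $\hat F$ is unbiased, and each coordinate has variance at most $4/\lfloor n/d\rfloor$. Choose the largest $k$ for which $\Delta^2\ge128d/\lfloor n/d\rfloor$. Then $\Delta\asymp T^{-1/2}$ and $J\asymp T^{d/2}$. Given $\Theta$, Chebyshev's inequality shows that $\|\hat F-F(\Theta)\|<\Delta/4$ with probability at least $1/2$. Consequently,
$$E_0\big[\nu(D_j^\circ)I_{\{\hat F\in D_j\}}\big]=P_0\big(F(\Theta)\in D_j^\circ,\ \hat F\in D_j\big)\ge2^{-d-1}/J.$$
At least $J/2$ indices satisfy $P_0(\hat F\in D_j)\le2/J$. For these indices, the Cauchy–Schwarz inequality gives
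$$E_0\,\nu(D_j^\circ)^2\ge c/J.\tag{7.5}$$

*Error for fixed data.* Give $\omega$ the density $q(\omega)=\prod_{t,j}\cos^2(\pi\omega_{t,j}/2)$. Each factor has mean zero and Fisher information $\pi^2$. In this step, expectations are under $P_0$ given $Y_{1:T}=y$.

Let $B_j(y)$ be the expected number of calls with $t\le n$ and $\theta\in D_j$. For numbers $\beta_j\ge0$, define
$$\partial=\sum_{t\le n}\sum_j\beta_jy_t\frac\partial{\partial\omega_{t,j}}.$$
Given the algorithm's own random numbers, let $\Pi_\omega$ be the probability of the finite string of answers that it receives. As $q$ vanishes on the boundary of $[-1,1]^{n\times J}$, integration by parts gives
$$E\,\partial\psi=E\big[(\hat\psi-\psi)\,\partial\log(q\Pi_\omega)\big].\tag{7.6}$$

Given $\omega$, the contributions of successive calls to $\partial\log\Pi_\omega$ are martingale differences. A call with $t\le n$ and $\theta\in D_j$ has conditional variance $\beta_j^2\varphi^2/(1-\omega_{t,j}^2\varphi^2)\le\beta_j^2\Delta^2$. Other calls contribute zero. Therefore
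$$E\big(\partial\log(q\Pi_\omega)\big)^2\le\sum_j\beta_j^2\,\mathcal I_j,\qquad\mathcal I_j=\pi^2n+\Delta^2B_j(y).$$

For the left side of (7.6), note that $\partial\psi=(\partial\mathcal L,\nu)/(1+\Lambda)^2$. We have $\partial\mathcal L\ge0$ everywhere, and $\partial\mathcal L\ge\beta_jn\Delta\mathcal L/12$ on $D_j^\circ$. Moreover, $E\Lambda=1$ and $E\log\mathcal L(\theta)\ge-n\Delta^2/64\ge-C$. By Jensen's inequality,
$$E\frac{\mathcal L(\theta)}{(1+\Lambda)^2}\ge\exp\{E\log\mathcal L(\theta)-2E\log(1+\Lambda)\}\ge c.$$
Hence $E\,\partial\psi\ge c\sqrt T\sum_j\beta_j\nu(D_j^\circ)$. Choose $\beta_j=\nu(D_j^\circ)/\mathcal I_j$ and apply the Cauchy–Schwarz inequality to (7.6). This yields
$$E_0\big[(\hat\psi-\psi)^2\,\big|\,y\big]\ge c\sum_j\frac{\nu(D_j^\circ)^2}{1+B_j(y)/T^2}.\tag{7.7}$$

*Averaging over the data.* Since $B_j\le B$, inequality (7.3) follows from (7.2), (7.5) and (7.7).

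Under the additional hypothesis, $B_j$ depends only on $y_{1:T-n}$, so it is independent of $\nu$. Also $\sum_jB_j\le B$. Summing over the indices in (7.5) and using convexity,
$$2\varepsilon^2\ge\frac cJ\sum_jE_0\frac1{1+B_j/T^2}\ge\frac c{1+B/(JT^2)}.$$
This proves (7.4). □

**Theorem 3.** *For $T\ge T_0$ and $0<\varepsilon\le\varepsilon_0$, we have $\mathsf C_{\rm rec}(T,\varepsilon)\asymp T^{2+d/2}\varepsilon^{-2}$. Algorithm 1, with $M=1$ and any kernel of the form (3.1), attains this order.*

**Proof:** Recursive algorithms satisfy (7.4), which gives the lower bound for small $\varepsilon_0$. For the upper bound, take $N=\lceil CT^{1+d/2}\varepsilon^{-2}\rceil$ in Theorem 1. □

**Remark 3.** Inequality (7.4) also covers algorithms that revisit the latest $T/3$ steps. It covers as well the hybrid suggested by Crisan and Míguez (2018), which starts with SMC$^2$ and then switches to the nested filter, provided that the switch occurs by time $2T/3$.

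**Remark 4.** Increasing $M$ does not improve the order in Result 1. Take $\eta=0$ and the model of Lemma 9, but with $g_{t,\theta}=1$ for all $t\le T-n$. For every $M$, the outer layer is then sequential importance resampling with exact weights, and $\psi=1/2$. By Theorem 1 and equation (9) of Chopin (2004), for fixed data its error multiplied by $\sqrt N$ is asymptotically centred normal, with variance
$$\sum_{s=0}^T\int\Big(\frac{d\mu_T}{d\mu_s}\Big)^2(h-\psi)^2\,d\mu_s\ \ge\ \frac{T-n}4\,J\sum_j\nu(D_j)^2.$$
Fatou's lemma and (7.5) give $\liminf_{N\to\infty}N\|(h,\mu_T^{N,M})-(h,\mu_T)\|_2^2\ge cT^{1+d/2}$.

### 7.3. The cost of locating the posterior mass

Now use (7.1) at all times, so that $n=T$, and let the $\omega_{t,j}$ be independent uniform signs. Put
$$b=\Delta/8,\qquad R=Tb^2/8,\qquad\mathcal L_j=\prod_{t\le T}(1+y_t\omega_{t,j}b).$$
Let $\Lambda_j$ be the average of $\mathcal L$ over $D_j$. Then
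$$\psi=\frac\Lambda{1+\Lambda},\qquad\Lambda=\frac1J\sum_j\Lambda_j,\qquad\Lambda_j\ge2^{-d}\mathcal L_j.$$
Under $P_0$, the $\Lambda_j$ are independent and identically distributed with mean one.

Let $P_j$ be the joint law of $\omega$, the data and the run, conditional on $\Theta\in D_j^\circ$. Its density with respect to $P_0$ is $\mathcal L_j$. We have
$$E_j\mathcal L_j^{-1/2}=E_0\mathcal L_j^{1/2}\le(1-b^2/8)^T\le e^{-R}.$$
By Markov's inequality, for every $A>0$,
$$P_j(\Lambda_j<A)\le(2^dA)^{1/2}e^{-R}.\tag{7.8}$$

Let $\mathcal T$ be generated by everything the algorithm sees: the data, its own random numbers and the answers to its calls. For an algorithm of cost $B$, put $\mathcal K=2\Delta^4B/J$, so that
$$B\asymp\mathcal K\,(T/R)^{2+d/2}.\tag{7.9}$$

**Lemma 10.** *There are at least $J/2$ indices $j$ for which every $U\in\mathcal T$ with $P_0(U)\ge1/2$ satisfies $P_j(U)\ge\frac14e^{-2\mathcal K}$.*

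**Proof:** Under both $P_0$ and $P_j$, the data are uniform. Given the data, the signs $\omega_{t,l}$ are independent. They remain independent given any sequence of answers, because the probability of that sequence is a product of factors, each involving at most one sign.

Suppose that, at some stage, $\omega_{t,j}$ has conditional mean $m$ under $P_0$. By Bayes' rule, its conditional mean under $P_j$ is $(m+y_tb)/(1+my_tb)$. The difference is at most $b/(1-b)\le\Delta/7$. The conditional laws of the signs in other cubes coincide.

The answer to a call in $D_j$ therefore has conditional means under $P_0$ and $P_j$ that lie in $[-1/4,1/4]$ and differ by at most $\Delta^2/28$. The Kullback–Leibler divergence between the two answer laws is at most their $\chi^2$ divergence, and hence at most $\Delta^4$. Calls outside $D_j$ contribute zero.

By the chain rule, the divergences $\mathcal K_j=\mathrm{KL}(P_0|_{\mathcal T}\,\|\,P_j|_{\mathcal T})$ sum to at most $\Delta^4B$. At least half of them are at most $\mathcal K$. The claim follows from the data-processing bound $\mathcal K_j\ge P_0(U)\log(1/P_j(U))-\log2$. □

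We apply this lemma at two scales. At the first, one cube can carry most of the posterior mass.

**Lemma 11.** *If $T\ge T_0$ and $T^{-d/4}\le\varepsilon\le\varepsilon_0$, then*
$$\mathsf C(T,\varepsilon)\ge c\,(T/\log T)^{2+d/2}\log(1/\varepsilon).$$

**Proof:** Choose the largest $k$ for which $R\ge d\log T$. Then $R\asymp\log T$ and $J\le2^dT^{d/2}$. For large $T$, (7.8) gives
$$P_j(\psi<0.9)\le P_j(\Lambda_j<9J)\le T^{-d/2}\le\varepsilon^2.$$
Since $E_0\Lambda=1$, we also have $P_0(\psi>0.8)\le1/4$.

Let $U=\{\hat\psi\le0.85\}$. By (7.2), $P_0(U)\ge3/4-800\varepsilon^2\ge1/2$. Each core has prior mass $2^{-d-1}/J$, so accuracy $\varepsilon$ also implies
$$\frac1J\sum_jE_j(\hat\psi-\psi)^2\le2^{d+1}\varepsilon^2.$$
It follows that $J^{-1}\sum_jP_j(U)\le C\varepsilon^2$. Lemma 10 gives $e^{-2\mathcal K}\le C\varepsilon^2$, so $\mathcal K\ge\frac12\log(1/\varepsilon)$ for small $\varepsilon_0$. Conclude with (7.9). □

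At the second scale, many cubes each make a small contribution to the error.

**Lemma 12.** *There is a constant $v_0$ such that, if $T\ge T_0$ and $v_0\le v\le(d/1000)\log T$, then*
$$\mathsf C(T,\varepsilon)\ge c\,v\,(T/v)^{2+d/2}.$$

**Proof:** Choose the largest $k$ for which $R\ge2v$, so that $R\le8v$. By (7.9), it suffices to rule out $\mathcal K\le R/8$. Suppose that this inequality holds.

Let $\hat\Lambda_j=E_0[\Lambda_j|\mathcal T]$. Markov's inequality gives $P_0(\hat\Lambda_j\le2)\ge1/2$. For the indices in Lemma 10, and for large $v_0$, (7.8) yields
$$P_j(\hat\Lambda_j\le2,\ \Lambda_j\ge e^R)\ge\tfrac14e^{-R/4}-2^{d/2}e^{-R/2}\ge\tfrac18e^{-R/4}.$$
On this event, $(\Lambda_j-\hat\Lambda_j)^2\ge\Lambda_j^2/4\ge2^{-d-2}e^R\mathcal L_j$. Since $dP_j=\mathcal L_j\,dP_0$, we obtain $E_0(\Lambda_j-\hat\Lambda_j)^2\ge ce^{3R/4}$. The $\Lambda_j$ are conditionally independent given $\mathcal T$, so
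$$E_0\operatorname{Var}_0(\Lambda|\mathcal T)\ge ce^{3R/4}/J.\tag{7.10}$$

To pass from $\Lambda$ to $\psi$, use the identity
$$\psi=\frac12+\frac{\Lambda-1}4-\frac{(\Lambda-1)^2}{4(1+\Lambda)}.$$
By Jensen's inequality, $E_0\Lambda_j^4\le(1+7b^2)^T\le e^{56R}\le T^{0.448d}$. Also $J\ge c(T/\log T)^{d/2}$. Independence gives
$$E_0(\Lambda-1)^4\le CT^{0.448d}/J^2=o(1/J)$$
as $T\to\infty$, uniformly over the stated range of $v$.

Since $\hat\psi$ is $\mathcal T$-measurable, (7.10) and the triangle inequality in $L_2(P_0)$ imply $E_0(\hat\psi-\psi)^2\ge ce^{3R/4}/J$ for $T\ge T_0$. By (7.2),
$$ce^{3v/2}\le\varepsilon^2J\le2^d\varepsilon^2T^{d/2}\le2^de^v.$$
This is impossible when $v_0$ is large. □

### 7.4. The unrestricted lower bound

**Theorem 4.** *For $T\ge T_0$ and $0<\varepsilon\le\varepsilon_0$, we have $\mathsf C(T,\varepsilon)\ge c\,\mathsf F(T,\varepsilon)$.*

**Proof:** Inequality (7.3) gives $\mathsf C(T,\varepsilon)\ge cT^2\varepsilon^{-2}$. It remains to treat the second term of (4.1). If $v<v_0$, that term is at most $T^{2+d/2}\le e^{v_0}T^2\varepsilon^{-2}$. If $v_0\le v\le(d/1000)\log T$, apply Lemma 12. If $v>(d/1000)\log T$, then $\varepsilon\ge T^{-d/4}$ for $T\ge T_0$, and Lemma 11 applies. □

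## 8. Conclusions

For mixing, Lipschitz, time-inhomogeneous models accessed by simulation, and for errors averaged over the observations, we have found the worst-case cost of posterior approximation with and without recursion.

With jittering probability at most $1/N$, the term $M^{-1/2}$ in (1.1) can be removed, and the remaining constant has sharp order $T^{(d+2)/4}$. With $M=1$, the nested filter is optimal among recursive algorithms. At a fixed small accuracy, its cost exceeds the optimum over all algorithms by a factor of order $(\log T)^{2+d/2}$. Revisiting the data brings a polynomial gain only at polynomially small errors, and the gain reaches $T^{d/2}$.

The lower bounds use kernels that vary freely with time, so that a call at one time reveals nothing about another. They do not determine the cost for time-homogeneous models, or for models with additional smoothness in the parameter.

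## Appendix A: Proof of Lemma 1

Parts (a) and (b) are standard; see Del Moral and Guionnet (2001). For $t>s$, the density $p_\theta^{s,t}(\delta_x)$ is the integral of a fixed positive function against $\tau_{s+1,\theta}(\cdot|x)$. Hence (a) follows from A.2.

Given the observations, $X_{s:t}$ is a Markov chain with initial law proportional to $p_\theta^{s,t}(\delta_x)\alpha(dx)$. By (a), this reweighting increases total variation distances by a factor of at most $2a$. The kernels of the conditioned chain do not depend on $\alpha$. Each is obtained by reweighting $\tau_{k,\theta}(dx'|x)$ by a function of $x'$ and normalising, so it satisfies A.2 with constant $a^2$. It therefore contracts total variation by $\rho$. This proves (b).

For (c), A.1 and A.3 give $\|\Phi_\theta^{k-1,k}\alpha-\Phi_{\theta'}^{k-1,k}\alpha\|\le C\|\theta-\theta'\|$ for every $\alpha$. Change the parameter one time step at a time, and sum the resulting differences using (b). This gives
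$$\|\Phi_\theta^{s,k}\alpha-\Phi_{\theta'}^{s,k}\alpha\|\le C\|\theta-\theta'\|.$$
The predictive density $u_k(\theta)=p_\theta^{k-1,k}(\Phi_\theta^{s,k-1}\alpha)$ is thus $C$-Lipschitz in $\theta$, with values in $[a^{-1},a]$.

Put $\xi_k(\theta')=\log u_k(\theta')-\log u_k(\theta)$. The log-likelihood ratio in (c) is $\sum_k\xi_k(\theta')$. The functions $\xi_k$ are bounded and $C$-Lipschitz, they vanish at $\theta$, and $E[e^{\xi_k(\theta')}|Y_{s+1:k-1}]=1$. A Taylor expansion gives
$$\big|E[\xi_k(\theta')\,|\,Y_{s+1:k-1}]\big|\le C\|\theta'-\theta\|^2.$$
On the ball in (c), these conditional means sum to $O(r)$.

Let $\Xi(\theta')$ be the sum of the centred terms, so that $\Xi(\theta)=0$. By Azuma's inequality, $\Xi(\theta')-\Xi(\theta'')$ has sub-Gaussian norm at most $C\sqrt T\|\theta'-\theta''\|$.

We use Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) in the following form. If a continuous process on a subset of $\mathbb R^d$ of diameter at most $\delta$ has increments of sub-Gaussian norm at most $\varsigma\|\theta'-\theta''\|$, then its oscillation exceeds $C\varsigma\delta(1+u)$ with probability at most $2e^{-u^2}$. Here this gives
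$$P\big(\sup|\Xi|>C\sqrt r\,(1+u)\big)\le2e^{-u^2},\qquad u\ge0.$$
Integrating the tail yields $E\exp(\sup|\Xi|)\le e^{Cr}$ for $r\ge1$, which proves (c). □

## Appendix B: Proof of Lemma 2

Let $x_k^{(1:m)}$ be the particles at time $k$ before resampling, and let $\bar g_k$ be their average weight. Given the earlier generations, also taken before resampling, these particles are independent and identically distributed.

Define $F_k(x)=g_{k,\theta}(y_k|x)\,p_\theta^{k,t}(\delta_x)$, $W_s=p_\theta^{s,t}(\alpha)$ and
$$W_k=\Big(\prod_{s<l<k}\bar g_l\Big)\frac1m\sum_iF_k(x_k^{(i)}),\qquad s<k\le t.$$
Since $(F_k,\tau_{k,\theta}(\cdot|x))=p_\theta^{k-1,t}(\delta_x)$, the sequence $W_k$ is a martingale. Also $W_t=W$, which proves unbiasedness.

By A.1–A.2, $\sup F_k\le a^3\inf F_k$. Conditionally on the past, $R_k=W_k/W_{k-1}$ is therefore an average of $m$ independent variables with mean one and values in $[a^{-3},a^3]$. Changing one of them changes $\log R_k$ by at most $a^6/m$.

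If a function $Z$ of independent variables has bounded differences $c_i$, then $Ee^{\beta(Z-EZ)}\le\exp(\beta^2\sum_ic_i^2/8)$ (McDiarmid, 1989). With all expectations conditional on the past, this gives
$$ER_k^\beta\le\exp\{\beta E\log R_k+C\beta^2/m\}.$$
The case $\beta=1$ and Jensen's inequality show that $-C/m\le E\log R_k\le0$. Hence $ER_k^\beta\le\exp\{C(\beta^2+|\beta|)/m\}$. Iterating over $k$ completes the proof. □

## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* **72**.

Bérard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* **19**.

Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* **47**.

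Cesa-Bianchi, N. and Lugosi, G. (2001). Worst-case bounds for the logarithmic loss of predictors. *Mach. Learn.* **43**.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**.

Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.* **32**.

Chopin, N., Jacob, P. E. and Papaspiliopoulos, O. (2013). SMC$^2$: an efficient algorithm for sequential analysis of state space models. *J. R. Stat. Soc. B* **75**.

Crisan, D. and Míguez, J. (2017). Uniform convergence over time of a nested particle filtering scheme for recursive parameter estimation in state-space Markov models. *Adv. Appl. Probab.* **49**. arXiv:1603.09005.

Crisan, D. and Míguez, J. (2018). Nested particle filters for online parameter estimation in discrete-time state-space Markov models. *Bernoulli* **24**. arXiv:1308.1883.

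Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **37**.

Deligiannidis, G., Doucet, A. and Pitt, M. K. (2018). The correlated pseudomarginal method. *J. R. Stat. Soc. B* **80**.

Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* **7**.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

González, F., Elvira, V. and Míguez, J. (2025). Nested importance sampling for Bayesian inference: error bounds and the role of dimension. arXiv:2507.04163.

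Jacob, P. E. (2015). Sequential Bayesian inference for implicit hidden Markov models and current limitations. arXiv:1505.04321.

Kantas, N., Doucet, A., Singh, S. S., Maciejowski, J. and Chopin, N. (2015). On particle methods for parameter estimation in state-space models. *Statist. Sci.* **30**.

Kitagawa, G. (1998). A self-organizing state-space model. *J. Amer. Statist. Assoc.* **93**.

Mannor, S. and Tsitsiklis, J. N. (2004). The sample complexity of exploration in the multi-armed bandit problem. *J. Mach. Learn. Res.* **5**.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* **23**.

Tran, M.-N., Scharth, M., Pitt, M. K. and Kohn, R. (2013). Importance sampling squared for Bayesian inference in latent variable models. arXiv:1309.3339.

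Vergé, C., Dubarry, C., Del Moral, P. and Moulines, E. (2015). On parallel implementation of sequential Monte Carlo methods: the island particle model. *Stat. Comput.* **25**.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yıldırım, S., Andrieu, C. and Doucet, A. (2018). Scalable Monte Carlo inference for state-space models. arXiv:1809.02527.
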